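# Worst-case shortlists for budget constrained SVM feature selection are exponentially long, even on nearly uncorrelated features

Claude

*Autonomous unpublished manuscript*

**Keywords:** Feature selection; Budget constraint; Non-monotonic; Screening; Support vector machine

## Abstract

Feature selection under a budget of $m$ features is often done in two stages: a ranking discards most features, and a search is run on the rest. We ask how many features the first stage must keep. Call a set of features a *shortlist* if deleting all other features increases the regularized training objective of every $m$-subset by at most a given factor. For ridge regression with pairwise correlations $o(1/m)$, shortlists of length $O(m)$ exist. We show that the Support Vector Machine (SVM) can need exponentially many features.

Take a smoothed hinge loss, a sufficiently small regularization parameter $\lambda$, a budget $m\ge\log_2(1/\lambda)$, correlations at most $\lambda^3/m$, and any factor between $1+\lambda$ and $\lambda^{-1/2}$. Then the worst-case length of the shortest shortlist is $\lambda^{-\Theta(m)}$. The upper bound comes from a non-monotonic algorithm that respects the budget exactly.

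It is also hard to keep just one good subset. Fix $c>1$, and suppose that correlations are at most $m^{-c}$ and that some $m$ features separate the data with a certain constant margin. Unless P = NP, no polynomial-time method can always keep $\mathrm{poly}(m)$ features of which some $m$ have training error below a certain positive constant. Finally, under the same correlation bound, quadratic losses are the only even, convex and smooth regression losses with polynomial shortlists at every accuracy.

## 1. Introduction

Limits on memory, measurement cost or computing time often fix in advance the number of features that a predictor may use. Given such a budget $m$, the task is to solve

$$\min_{\mathcal S}\ \omega(\mathcal S)\quad\text{s.t. } |\mathcal S|\le m, \tag{1}$$

where $\omega(\mathcal S)$ is the regularized training objective of a linear model restricted to the features in $\mathcal S$.

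Yang, Xu, Lyu, and King (2015) study Eq. (1) for the SVM and for support vector regression. They call a method *monotonic* if its selections for different budgets are nested, so that they are the prefixes of one ranking. Features that are useless alone can be useful together (Guyon & Elisseeff, 2003), so such methods can miss the best subsets. Yang et al. therefore propose a non-monotonic method based on multiple kernel learning. On their two microarray datasets, however, they first reduce the data to the 1000 features with the highest Fisher scores. A ranking thus still decides which subsets can be found. This leads to our question: if a ranking cannot select the right features, can it at least provide a short list that contains them?

**Definition 1** (*Shortlist*). A set $\mathcal T$ of features is an $(m,\rho)$-*shortlist* if $\omega(\mathcal S\cap\mathcal T)\le\rho\,\omega(\mathcal S)$ for every $\mathcal S$ with $|\mathcal S|\le m$. It is a *weak* $(m,\rho)$-shortlist if restricting Eq. (1) to subsets of $\mathcal T$ increases its value by a factor of at most $\rho$.

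A shortlist remains valid whatever costs or exclusions are later attached to the features, provided that at most $m$ features are affordable. A weak shortlist of length $m$ always exists, so the question about weak shortlists is a computational one.

Existing guarantees for the first stage mostly rest on a statistical model. Sure independence screening assumes that the relevant features have a marginal signal (Fan & Lv, 2008). The method has been extended to other losses (Fan, Samworth, & Wu, 2009) and used as the first step of backbone methods (Bertsimas & Digalakis, 2020). Graphlet screening handles cancellation between features in a sparse linear model (Jin, Zhang, & Zhang, 2014). Safe screening needs no model, but gives no prior bound on the number of surviving features (Atamtürk & Gómez, 2020).

Worst-case guarantees for Eq. (1) itself are of two kinds. Some respect the budget, with a ratio that depends on the spectrum or rank of the data (Das & Kempe, 2011; Xie & Deng, 2020; Yi & Li, 2026). Others nearly reach the optimal value by using more than $m$ features (Askari, d'Aspremont, & El Ghaoui, 2021; Axiotis & Sviridenko, 2022; Shalev-Shwartz, Srebro, & Zhang, 2010). Lin, Mirrokni, and Woodruff (2026) give a conditional lower bound on this excess. A larger set that is good as a whole need not contain a good $m$-subset, so these results do not provide shortlists. Nor are shortlists excluded by hardness of approximation alone (Amaldi & Kann, 1998; Foster, Karloff, & Thaler, 2015), since the second stage may take exponential time.

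For least squares, the failure of rankings is caused by correlation between features. When all correlations are $o(1/m)$, the objective is almost additive and ranking by correlation with the response suffices (see Gilbert, Muthukrishnan, & Strauss, 2003, and Section 4). One might expect the same of the SVM.

In this paper, we show that this expectation fails. For a smoothed hinge loss, small $\lambda$, $m\ge\log_2(1/\lambda)$ and correlations at most $\lambda^3/m$, the **worst-case length** of a shortlist is $\lambda^{-\Theta(m)}$ for every $\rho\in[1+\lambda,\lambda^{-1/2}]$ (Theorems 1 and 2). Correlations as small as $m^{-c}$ still force length $\exp(m^{1-\delta})$, once $\lambda$ is a small enough constant depending on the loss, $c$, $\delta$ and $\rho$ (Theorem 3). In that regime we also prove **hardness for weak shortlists** (Theorem 4). Polynomial-time algorithms cannot achieve polynomial length unless P = NP, or length $\exp(m^{1-\delta})$ under the Exponential Time Hypothesis (ETH). Finally, we prove a **dichotomy** for even, convex and smooth regression losses under correlations at most $m^{-c}$, with $c>1$. Quadratic losses have linear shortlists, while every other such loss needs length $\exp(m^{1-\delta})$ at some constant accuracy (Theorem 5).

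Several ingredients are known. Branching on residual scores appears in multipath matching pursuit (Kwon, Wang, & Shim, 2014). The correlation between a conjunction and a parity underlies lower bounds for agnostic learning (Feldman, 2012), and tensor powers are a standard way to shrink inner products (Alon, 2003). Weak shortlists are lossy kernels in the sense of Lokshtanov, Panolan, Ramanujan, and Saurabh (2017). Our hardness proof is an OR-composition (Bodlaender, Downey, Fellows, & Hermelin, 2009), combined with the pruning of a self-reduction tree (Berman, 1978).

Section 2 gives the algorithm and the upper bound. Sections 3 and 4 give the lower bounds for classification and regression, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Shortlists via non-monotonic feature selection

In this section, we first define the objective. We then show that a search which recomputes the scores for each partial subset produces a shortlist whose length does not depend on the total number of features.

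There are $N$ examples with responses $y_j$, and $d$ features $\mathbf x_i\in\mathbb R^N$. Write $\langle\mathbf u,\mathbf v\rangle=\mathbf u^\top\mathbf v/N$ and $[n]=\{1,\dots,n\}$. Features are standardized to mean zero and variance one. The *coherence* of the data is $\mu=\max_{i\ne i'}|\langle\mathbf x_i,\mathbf x_{i'}\rangle|$. Let $\Lambda_s$ be the largest eigenvalue of the correlation matrix of any set of at most $s$ features. Gershgorin's theorem gives $\Lambda_s\le1+\mu s$.

For a nonnegative loss $\ell(y,t)$ that is convex in $t$, and for $\lambda>0$, define

$$\omega(\mathcal S)=\min_{\mathbf w\in\mathbb R^{\mathcal S},\,b\in\mathbb R}\ \frac1N\sum_{j=1}^N\ell\Big(y_j,\ b+\sum_{i\in\mathcal S}w_ix_{ij}\Big)+\lambda\|\mathbf w\|^2. \tag{2}$$

We assume that the minimum is attained. The loss is *smooth* if its derivative in $t$ is 2-Lipschitz. A *smoothed hinge loss* is a smooth loss $\ell(y,t)=\phi(yt)$, for labels $y=\pm1$, with $\phi$ nonincreasing and $\phi(0)>0=\phi(1)$.

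By duality, the SVM criterion of Yang et al. (2015), with parameters $C$ and $\tau>0$, equals $\omega(\mathcal S)/\lambda$ for $\lambda=\tau/N$ and the smoothed hinge loss

$$\phi(t)=\max_{0\le a\le C\tau}\ \{2a(1-t)-a^2\}.$$

Suppose that the model has been trained on a set $\mathcal U$. Let $a_j$ be the derivative of the loss on example $j$ at the optimum. The *score* of feature $i$ is $\pi_i(\mathcal U)=\langle\mathbf a,\mathbf x_i\rangle^2$. This has the same form as the score used by Yang et al.

**Lemma 1.** *Let the loss be smooth. For all $\mathcal U\subseteq\mathcal S$ and every set $\mathcal V$,*

$$\omega(\mathcal S)\ge\omega(\mathcal U)-\frac1{4\lambda}\sum_{i\in\mathcal S\setminus\mathcal U}\pi_i(\mathcal U),\qquad \sum_{i\in\mathcal V}\pi_i(\mathcal U)\le4\Lambda_{|\mathcal V|}\,\omega(\mathcal U).$$

**Proof.** Let $\mathbf w^0$ be optimal for $\mathcal U$, extended by zeros. Optimality gives $\sum_ja_j=0$, and $\langle\mathbf a,\mathbf x_i\rangle=-2\lambda w_i^0$ for $i\in\mathcal U$. Replace each loss term by its tangent at this solution. The objective at any $(\mathbf w,b)$ supported on $\mathcal S$ is then at least

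$$\omega(\mathcal U)+\lambda\sum_{i\in\mathcal U}(w_i-w_i^0)^2+\sum_{i\in\mathcal S\setminus\mathcal U}\big(\langle\mathbf a,\mathbf x_i\rangle w_i+\lambda w_i^2\big).$$

Minimizing each term gives the first inequality.

Smoothness and nonnegativity give $0\le\ell(y,t-a/2)\le\ell(y,t)-a^2/4$, where $a$ is the derivative at $t$. Hence $\langle\mathbf a,\mathbf a\rangle\le4\omega(\mathcal U)$. The second inequality follows from $\sum_{i\in\mathcal V}\langle\mathbf a,\mathbf x_i\rangle^2\le\Lambda_{|\mathcal V|}\langle\mathbf a,\mathbf a\rangle$. ■

Thus a set that improves much on $\mathcal U$ must contain a noticeable fraction of some prefix of the score order. Algorithm 1 tries every way in which this can happen.

---

**Algorithm 1** Non-monotonic feature selection by branching on scores

**Input:** training data, the budget $m$, and a positive integer $B$.

**Procedure:**

- Visit the empty set.
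- When a set $\mathcal U$ is first visited, train on $\mathcal U$ and sort the other features by decreasing $\pi_i(\mathcal U)$. For each $1\le s\le m-|\mathcal U|$ and each set $\mathcal V$ of $s$ features among the first $Bs$, visit $\mathcal U\cup\mathcal V$.
- Return the visited set with the smallest $\omega$, and the union $\mathcal T$ of all visited sets.

---

**Theorem 1.** *Let the loss be smooth, let $0<\epsilon\le1$, and suppose that $B\ge2\Lambda_{Bm}/(\lambda\epsilon)$. Algorithm 1 trains at most $(2eB)^m$ models and solves Eq. (1) within a factor $1+\epsilon$. The set $\mathcal T$ is an $(m,1+\epsilon)$-shortlist of length at most $(8B)^m$.*

*The condition on $B$ holds for $B=\lceil4/(\lambda\epsilon)\rceil$ whenever $\mu\le1/(Bm)$.*

**Proof.** A step that adds $s$ features has at most $\binom{Bs}{s}\le(eB)^s$ choices. An integer $u\ge1$ has $2^{u-1}$ compositions, so at most $2^{u-1}(eB)^u$ sets of size $u$ are visited. The total is at most $(2eB)^m$, and $|\mathcal T|\le m(2eB)^m\le(8B)^m$.

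Fix $\mathcal S$ with $|\mathcal S|\le m$, and let $\mathcal U$ be a maximal visited subset of $\mathcal S$. In the order computed at $\mathcal U$, the $s$th member of $\mathcal S\setminus\mathcal U$ comes after position $Bs$. Otherwise the first $s$ members could be added to $\mathcal U$. Its score is therefore at most the average of the scores in positions $B(s-1)+1,\dots,Bs$. Summing over $s$ and applying Lemma 1, we get

$$\omega(\mathcal S)\ge\Big(1-\frac{\Lambda_{Bm}}{\lambda B}\Big)\omega(\mathcal U)\ge\frac{\omega(\mathcal U)}{1+\epsilon}.$$

Since $\mathcal U\subseteq\mathcal S\cap\mathcal T$, both guarantees follow. The last claim follows from $\Lambda_{Bm}\le1+\mu Bm$. ■

**Remark.** For fixed $B$, the shortlists for different budgets are prefixes of one ranking: order the features by the size of the smallest visited set containing them. Moreover, a shortlist of length $(8B)^m$ never costs more than $d$ trainings, because all features can be kept when $d\le(8B)^m$.

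## 3. Shortlists for classification

In this section, we show that exponential length is necessary. Call $\mathcal S$ *$R$-separating* if some $\mathbf w\in\mathbb R^{\mathcal S}$ with $\|\mathbf w\|\le R$ satisfies $y_j\sum_iw_ix_{ij}\ge1$ for all $j$. Let $\mathrm{err}(\mathcal S)$ be the smallest fraction of examples with $y_j(b+\sum_iw_ix_{ij})\le0$, over all $b$ and all $\mathbf w\in\mathbb R^{\mathcal S}$ of any norm.

### 3.1. A synthetic dataset

The dataset has a small pool of *key features* and many *locked features*. A choice of key features leaves some examples with no information. One group of locked features agrees with the label on those examples, although it is uncorrelated with the label on the whole dataset.

Fix integers $k\ge2$, $n\ge1$, $\Delta\ge1$, and an even $q\ge2$. A *word* is an element of $[q]^n$, and a *key* is a $k$-tuple of words $A=(A_1,\dots,A_k)$. Define

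$$\mathrm{sim}(u,v)=\frac1n\sum_{g=1}^n\frac{q\,\mathbb 1[u_g=v_g]-1}{q-1},\qquad\Gamma(A,A')=\prod_{s=1}^k\mathrm{sim}(A_s,A'_s).$$

Let $\mathcal K$ be a set of keys, and put $J=[\Delta n]$. For each $A\in\mathcal K$, let $\mathcal F_A$ be a family of $\Delta$-element subsets of $J$ in which each element occurs at most $\Delta$ times. There are three kinds of features:

- a key feature $(s,g,a)$ for each *part* $s\in[k]$, *group* $g\in[n]$ and *symbol* $a\in[q]$;
- a locked feature $(A,\sigma)$ for each $A\in\mathcal K$ and $\sigma\in\mathcal F_A$;
- one auxiliary feature, indexed by $0$.

For each part $s$, draw a group $g_s\in[n]$ and a set $H_s\subset[q]$ of size $q/2$, uniformly and independently. Independently of these, draw a uniform $j_A\in J$ for each key. In the *coupled* version all $j_A$ are equal, and in the *independent* version they are independent. Put $h_A=|\{s:A_{s,g_s}\in H_s\}|$ and

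$$z_{(s,g,a)}=\mathbb 1[g=g_s,\ a\in H_s],\qquad z_{(A,\sigma)}=(-1)^{h_A}\,\mathbb 1[j_A\in\sigma]. \tag{3}$$

We remove unwanted correlations with random signs. Give the key feature $(s,g,a)$ the color $(s,a)$. Color each $\mathcal F_A$ greedily, from a common palette of $\Delta^2$ further colors, so that intersecting sets get different colors. Let $Q$ be the least power of two with $Q\ge kq+\Delta^2$. Identify the colors with distinct vectors in $\mathbb F_2^{\log_2Q}$, and write $\mathrm{col}(i)$ for the color of feature $i$.

Draw a uniform vector $r$ from this space, and uniform signs $\xi$ and $y$. The example has label $y$ and raw feature values

$$(x_0,x_i)=\begin{cases}(0,\ yz_i),&r=0,\\ \big(y,\ y\,\xi\,(-1)^{r\cdot\mathrm{col}(i)}z_i\big),&r\ne0.\end{cases} \tag{4}$$

The dataset contains one example for each outcome of the draws, and is then standardized. All raw values lie in $\{0,\pm1\}$. In the coupled version, $N=O(n^{k+1})$ for fixed $k$, $q$ and $\Delta$.

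**Lemma 2.** *Let $\Gamma^*$ be the maximum of $|\Gamma(A,A')|$ over distinct keys in $\mathcal K$.*

*(a) The coherence is at most $\Gamma^*$ in the coupled version, and at most $\Gamma^*/n$ in the independent version.*

*(b) Suppose that $n$ members of $\mathcal F_A$ partition $J$. Let $\mathcal S_A$ consist of their locked features, the key features $(s,g,A_{s,g})$, and the auxiliary feature. Then $|\mathcal S_A|=(k+1)n+1$, and $\mathcal S_A$ is $(2k+3)$-separating, with all margins in $[1,4k+3]$.*

*(c) If, in addition, $\mathcal T$ contains no locked feature of $A$, then $\mathrm{err}(\mathcal S_A\cap\mathcal T)\ge2^{-k}/(2Q)$.*

**Proof.** The raw features have mean zero because of the factor $y$. The variances of the key, locked and auxiliary features are $1/(2n)$, $1/n$ and $1-1/Q$.

(a) Averaging over $\xi$ shows that the auxiliary feature is uncorrelated with the others. Averaging over $r$ shows that features of different colors are uncorrelated. Two features of the same color are never both nonzero, unless they are locked features of different keys.

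For that case, let $\chi_s(a)=(-1)^{\mathbb 1[a\in H_s]}$. Since $\sum_a\chi_s(a)=0$, we have $\mathbb E\,\chi_s(a)\chi_s(a')=-1/(q-1)$ for $a\ne a'$. Hence $\mathbb E(-1)^{h_A+h_{A'}}=\Gamma(A,A')$. The correlation of $(A,\sigma)$ and $(A',\sigma')$ is therefore $n\,\Gamma(A,A')\Pr[j_A\in\sigma,\ j_{A'}\in\sigma']$. This probability is at most $1/n$, and equals $1/n^2$ in the independent version.

(b) Put raw weight $2$ on the key features, $1$ on the locked features, and $2k+2$ on the auxiliary feature. When $r=0$, the margin is $2h_A+(-1)^{h_A}\in[1,2k+1]$. When $r\ne0$, it is within $2k+1$ of $2k+2$. After standardization, the squared norm of the weights is at most $2k+1+(2k+2)^2\le(2k+3)^2$.

(c) With probability $2^{-k}/Q$ we have $r=0$ and $h_A=0$. All features of $\mathcal S_A\cap\mathcal T$ then vanish, and the two labels are equally likely. ■

### 3.2. The length of shortlists

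For unconditional lower bounds, take $\Delta=1$ and let each $\mathcal F_A$ consist of all singletons. By Lemma 2, any list with fewer than $|\mathcal K|$ features destroys some separating set. It remains to find many keys with small $\Gamma^*$. The following theorem shows that Theorem 1 then has the right form in both $m$ and $\lambda$.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Fix a smoothed hinge loss. Let $\lambda$ be sufficiently small, $m\ge\log_2(1/\lambda)$ and $1+\lambda\le\rho\le\lambda^{-1/2}$. Then:*

*(a) Every dataset of coherence at most $\lambda^3/m$ has an $(m,\rho)$-shortlist of length at most $\lambda^{-3m}$.*

*(b) Some dataset of coherence at most $\lambda^3/m$ has no $(m,\rho)$-shortlist shorter than $\lambda^{-c_0m}$.*

The proof is given in Appendix A.

**Remark.** The constants in Theorem 2 are not optimized, and the effect already appears for small parameters. Take the independent version with $k=q=2$ and $m=3n+1$, and let $0<\theta\le1$. Hoeffding's inequality and greedy selection give at least $\frac12e^{\theta n/8}$ words with $|\mathrm{sim}|\le\sqrt\theta/2$. Repeat each word twice to form a key. The coherence is at most $\theta/m$, and every list shorter than $\frac12e^{\theta n/8}$ turns some $7$-separating set of $m$ features into a set with error at least $1/64$.

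Much smaller correlations shorten the list only slightly.

**Theorem 3.** *For every $c>1$ and $0<\delta<1$ there are $R,\epsilon_0>0$ such that, for all large $m$, some dataset with $\mathrm{poly}(m)$ examples and coherence at most $m^{-c}$ has the following property. For every $\mathcal T$ with $|\mathcal T|\le\exp(m^{1-\delta})$, there is an $R$-separating set $\mathcal S$ with $|\mathcal S|\le m$ and $\mathrm{err}(\mathcal S\cap\mathcal T)\ge\epsilon_0$.*

*The same holds with coherence zero if the bound on $|\mathcal T|$ is replaced by $m^c$.*

The proof is given in Appendix B.

### 3.3. Hardness of weak shortlists

The datasets above have many good subsets, and keeping one of them is easy. We now hide a satisfiability problem behind each key, so that an efficient algorithm cannot tell which keys are worth keeping.

The *$(R,\epsilon_0)$-screening task* is the following. The input is a budget $m$ and a dataset that has an $R$-separating set of at most $m$ features. The output must be a set $\mathcal T$ that contains some $\mathcal S$ with $|\mathcal S|\le m$ and $\mathrm{err}(\mathcal S)<\epsilon_0$. The algorithm does not have to find $\mathcal S$.

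**Theorem 4.** *For every $c>1$ and $0<\delta<1$ there are $R,\epsilon_0>0$ for which the following hold on datasets of coherence at most $m^{-c}$. Algorithms are deterministic and run in time polynomial in the size of the dataset.*

*(a) Unless P = NP, no algorithm solves the $(R,\epsilon_0)$-screening task with $|\mathcal T|$ bounded by a polynomial in $m$.*

*(b) Under ETH, no algorithm solves it with $|\mathcal T|\le\exp(m^{1-\delta})$.*

*(c) Unless P = NP, no algorithm solves it with $|\mathcal T|\le m^c$, even at coherence zero.*

*(d) Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no algorithm maps the dataset to $\mathrm{poly}(m)$ bits that determine which of the following cases holds: some set of at most $m$ features is $R$-separating, or every such set has $\mathrm{err}\ge\epsilon_0$.*

The proof is given in Appendix C. Part (d) also covers feature extraction, sketching and subsampling, since it allows any encoding.

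Theorems 3 and 4 do not mention a loss, so they apply to the hinge, squared hinge and logistic losses alike.

**Corollary 1.** *Let $\ell(y,t)=\phi(yt)$, where $\phi$ is nonincreasing, $\phi(0)>0$, and $\phi(t)\to0$ as $t\to\infty$. Fix $c$, $\delta$ and $\rho\ge1$. For every sufficiently small constant $\lambda$, the datasets of Theorem 3 have no $(m,\rho)$-shortlists of the stated lengths, and Theorem 4(a)–(c) hold for the task of finding a weak $(m,\rho)$-shortlist.*

**Proof.** An $R$-separating set has $\omega\le\inf_{t>0}\{\phi(t)+\lambda t^2R^2\}$, which tends to zero with $\lambda$. A set with $\mathrm{err}\ge\epsilon_0$ has $\omega\ge\epsilon_0\phi(0)$. Choose $\lambda$ so small that the second bound exceeds $\rho$ times the first. ■

## 4. Shortlists for regression

In this section, we first transfer the lower bounds to support vector regression. We then determine which even and smooth losses admit polynomial shortlists.

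**Corollary 2.** *The conclusions of Corollary 1 also hold, after rescaling the responses, for every convex loss $\ell(y,t)=\psi(y-t)$ that vanishes exactly when $|y-t|\le\nu$, where $\nu>0$.*

**Proof.** All datasets used in Theorems 3 and 4 come from Section 3.1. Put $\kappa=\nu/(2k+1)$, and replace each label $y$ by the response $(\nu+\kappa)y$. Multiply the weights of Lemma 2(b) by $\kappa$. Since the original margins lie in $[1,4k+3]$, every residual now has absolute value at most $\nu$. Thus $\omega(\mathcal S_A)\le\lambda\kappa^2(2k+3)^2$.

A prediction with nonpositive margin has a residual of absolute value at least $\nu+\kappa$. So a set with $\mathrm{err}\ge\epsilon_0$ has $\omega\ge\epsilon_0\min\{\psi(\nu+\kappa),\psi(-\nu-\kappa)\}>0$. Choose $\lambda$ as before. ■

The next theorem shows that neither a flat region in the loss nor a small value of $\lambda$ is needed for lists to be long.

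**Theorem 5.** *Let $\ell(y,t)=\psi(y-t)$ be smooth, with $\psi$ even, convex and nonnegative. Fix any $\lambda>0$ and $c>1$, and consider datasets of coherence at most $m^{-c}$.*

*(a) Suppose that $\psi$ is a polynomial of degree at most two. For every $\epsilon>0$ and all large $m$, the $O(m)$ features with the largest absolute correlation with the response form an $(m,1+\epsilon)$-shortlist.*

*(b) Otherwise, for every $0<\delta<1$ there is $\epsilon>0$ such that, for all large $m$, some dataset has no $(m,1+\epsilon)$-shortlist of length at most $\exp(m^{1-\delta})$.*

The proof is given in Appendix D.

**Remark.** In that proof, the usefulness of a locked feature is governed by a $k$th finite difference of $\psi'$. For a quadratic loss, all such differences with $k\ge2$ vanish. For any other smooth loss, some difference of every order is nonzero. Raising $k$ then lowers the correlations between features without making the locked features useless.

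## 5. Conclusion

We have determined, up to a constant in the exponent, how many features a shortlist for the smoothed SVM must keep in the worst case when $\lambda$ is small and the coherence is at most $\lambda^3/m$. The answer is exponential in the budget. Yet Algorithm 1 considers only $O(m)$ candidates for extending each partial subset, for fixed $\lambda$ and accuracy. The long list is the price of fixing the candidates before the subset is known.

Our bounds concern the training objective on worst-case data, and they do not say how often such data occur in applications. One case also remains open. For exactly uncorrelated features, we exclude each length $m^c$ only with constants that depend on $c$. We do not know whether a superpolynomial length can be necessary there at fixed $\lambda$ and fixed accuracy.

## Appendix A. Proof of Theorem 2

**Proof.** (a) Apply Theorem 1 with $\epsilon=\lambda$ and $B=\lceil4/\lambda^2\rceil\le5/\lambda^2$. For $\lambda\le1/40$, we have $\lambda^3/m\le1/(Bm)$ and $8B\le\lambda^{-3}$.

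(b) Use the independent version with singleton families, and set

$$k=\big\lfloor\tfrac18\log_2(1/\lambda)\big\rfloor,\qquad q=2^k,\qquad n=\Big\lfloor\frac{m-1}{k+1}\Big\rfloor,\qquad\gamma=2^{-26}.$$

For small $\lambda$, the integer $k$ is large, $n\ge1$, and $m\le2(k+1)n\le4kn$.

By the Chernoff bound, a random key agrees with a fixed key in at least $\gamma kn$ of its $kn$ positions with probability at most $(e/(\gamma q))^{\gamma kn}$. Greedy selection therefore gives a set $\mathcal K$ whose members pairwise agree in fewer than $\gamma kn$ positions, with

$$|\mathcal K|\ge(\gamma q/e)^{\gamma kn}\ge q^{\gamma kn/2}\ge2^{\gamma km/8}\ge\lambda^{-\gamma m/128}.$$

For two words, $|\mathrm{sim}|$ is at most their fraction of agreements plus $1/(q-1)$. The inequality of arithmetic and geometric means gives $\Gamma^*\le(\gamma+1/(q-1))^k\le2^{-25k}$. By Lemma 2(a), the coherence is at most

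$$\frac{4k\,2^{-25k}}m\le\frac{2^{-24(k+1)}}m\le\frac{\lambda^3}m.$$

If $|\mathcal T|<|\mathcal K|$, some key $A$ has no locked feature in $\mathcal T$. Since $Q\le4kq$ and $4^{-k}\ge\lambda^{1/4}$, Lemma 2(b) and (c) give

$$\omega(\mathcal S_A)\le\lambda(2k+3)^2,\qquad\omega(\mathcal S_A\cap\mathcal T)\ge\frac{\phi(0)\,2^{-k}}{2Q}\ge\frac{\phi(0)\,\lambda^{1/4}}{8k}.$$

For small $\lambda$, the second bound exceeds $\lambda^{-1/2}$ times the first. This proves (b) with $c_0=\gamma/128$. ■

## Appendix B. Proof of Theorem 3

**Lemma 3.** *Fix $c>1$, $0<\delta<1$, $k=\lceil4(c+1)/\delta\rceil$, and a power of two $q\ge2$. For large $m$, let $n$ be the largest power of $q$ with $(k+1)n+1\le m$. In time $\mathrm{poly}(M,n)$, one can construct $M$ keys with*

*(i) $\Gamma^*\le m^{-c}$, for any $M\le2\exp(m^{1-\delta})$;*

*(ii) $\Gamma^*=0$, for any $M\le2m^c$.*

*In both cases, any two keys differ in at least $n/4$ positions of some part.*

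**Proof.** Note that $m=\Theta(n)$.

(i) Let $\gamma=n^{-\delta/4}$. The similarity of a random word to a fixed word is an average of $n$ independent variables in $[-1,1]$ with mean zero. Given fewer than $M$ words, Hoeffding's inequality shows that a random word has $|\mathrm{sim}|>\gamma$ with one of them with probability at most $2M\exp(-n^{1-\delta/2}/2)<1/2$. The method of pessimistic estimators (Raghavan, 1988), applied to the exponential moments in this bound, finds a suitable next word in time $\mathrm{poly}(M,n)$.

Repeat each word $k$ times to form a key. Then $\Gamma^*\le\gamma^k\le n^{-c-1}\le m^{-c}$. Two words with similarity at most $1/2$ agree in at most $3n/4$ positions.

(ii) Identify $[q]$ with $\mathbb F_q$ and $[n]$ with a vector space over $\mathbb F_q$. Take the $n$ linear functionals as words. Distinct functionals agree in exactly $n/q$ positions, so their similarity is zero. There are $n^k\ge2m^c$ keys made of these words, and any two have $\Gamma=0$. ■

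**Proof of Theorem 3.** Use the coupled version with singleton families, $q=2$, and the keys of Lemma 3. Choose $M$ larger than the permitted length of $\mathcal T$. Some key then has no locked feature in $\mathcal T$. Lemma 2 gives the theorem with $R=2k+3$ and $\epsilon_0=2^{-k}/(2Q)$. ■

## Appendix C. Proof of Theorem 4

We use the quasilinear PCP theorem (Dinur, 2007), together with the degree reduction of Papadimitriou and Yannakakis (1991), in the following form. There are constants $D$ and $\beta_0\in(0,1)$ and a polynomial-time map from 3-CNF formulas with at most $L$ clauses to 3-CNF formulas with at most $n_0(L)=L(\log L)^{O(1)}$ clauses. Each variable of the output occurs in at most $D$ clauses. Satisfiable inputs give satisfiable outputs. For unsatisfiable inputs, every assignment violates at least a fraction $\beta_0$ of the output clauses.

The next lemma is a standard consequence, in the style of Feige (1998).

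**Lemma 4.** *There are constants $\Delta$ and $\beta\in(0,1/10]$ with the following property. Given a 3-CNF formula with at most $L$ clauses and any $n\ge n_0(L)$, one can construct in time $\mathrm{poly}(n)$ a family of $\Delta$-element subsets of $J=[\Delta n]$ in which each element occurs at most $\Delta$ times. If the formula is satisfiable, $n$ members partition $J$. Otherwise, no $n$ or fewer members cover more than a fraction $1-\beta$ of $J$.*

**Proof.** Apply the map above. By taking disjoint copies and adding unit clauses on fresh variables, we obtain exactly $n$ clauses and a gap of at least $\beta_0/2$. Put $\Delta=3D+8$.

Create one set for each clause $C$ and each assignment to its variables that satisfies it. For each pair of clauses $C<C'$ and each shared variable $v$, create two elements $(C,C',v,0)$ and $(C,C',v,1)$. A set of $C$ that assigns $a$ to $v$ contains $(C,C',v,a)$. A set of $C'$ that assigns $a$ to $v$ contains $(C,C',v,1-a)$.

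Finally, give each clause enough private elements, contained in all of its sets, to bring their size to $\Delta$. Every clause receives at least one. There are $\Delta n$ elements in total, each in at most eight sets. A satisfying assignment gives a partition.

Suppose that at most $n$ sets leave $u$ elements uncovered. At most $u$ clauses have no chosen set, so at most $u$ have several. Among the remaining clauses, each disagreement on a shared variable leaves a distinct element uncovered. Removing at most $u$ more clauses makes the chosen assignments consistent. In the unsatisfiable case this gives $3u\ge\beta_0n/2$. We may take $\beta=\beta_0/(6\Delta)$. ■

The main step is to show that locked features of different keys cannot be combined to advantage.

**Lemma 5.** *Consider the coupled version with $q\ge4(k+2)$, $n\ge4/\beta$ and $m=(k+1)n+1$. Suppose that any two keys differ in at least $n/4$ positions of some part. Let $|\mathcal S|\le m$. Suppose that, for each key $A$ with a locked feature in $\mathcal S$, no $n$ or fewer members of $\mathcal F_A$ cover more than a fraction $1-\beta$ of $J$. Then*

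$$\mathrm{err}(\mathcal S)\ge\epsilon_0:=\frac{\beta p^k}{2Q(4k+28)},\qquad\text{where }p=2^{-q-1}.$$

**Proof.** Fix raw weights $\mathbf v$ supported on $\mathcal S$ and a bias $b$. Let $Z=\sum_{i\ne0}v_iz_i$. When $r=0$, the margin is $Z+yb$. If $Z\le0$, this is nonpositive for at least one label. The error is therefore at least $\Pr[Z\le0]/(2Q)$.

Write $\Pr[Z\le0]=\eta p^k$, and suppose for contradiction that $\eta<\beta/(4k+28)$. Put $\eta'=(k+2)\eta+1/n$. Then

$$2\eta'+10\eta<\beta,\qquad\eta'<1/20. \tag{C.1}$$

Call a symbol of a group, or a set $\sigma$, *selected* if its feature belongs to $\mathcal S$. Call part $s$ *silent* if $H_s$ contains no selected symbol of the group $g_s$. Write $j$ for the common value of the $j_A$.

At most $2m/q\le n/2$ groups have more than $q/2$ selected symbols. In each other group, some choice of $H_s$ avoids all selected symbols. Hence each part is silent with probability at least $p$, independently of the other parts and of $j$.

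*Step 1: almost everything is covered exactly once.* If all parts are silent and $j$ lies in no selected set, then $Z=0$. So the selected sets cover at least a fraction $1-\eta$ of $J$, and there are at least $(1-\eta)n$ of them.

Next, suppose that group $g_s$ has no selected symbol and that the other parts are silent. Replacing $H_s$ by its complement changes the sign of every locked feature, and hence of $Z$. In this situation $Z\le0$ with probability at least $1/2$. It follows that at most $\eta n$ groups of each part have no selected symbol.

These two bounds nearly exhaust the budget. At most $n+k\eta n+1\le(1+\eta')n$ sets are selected, and at most $(k+1)\eta n+1$ groups have several selected symbols. So in each part, all but $\eta'n$ groups have exactly one selected symbol. Counting incidences, the fraction of $J$ covered more than once is at most $(k+1)\eta+1/n$. So all but a fraction $\eta'$ of $J$ is covered exactly once.

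*Step 2: a single key does almost all the covering.* Call $A$ *matched* if, in every part $s$, at least $0.9n$ groups $g$ have $A_{s,g}$ as their only selected symbol. Two matched keys would agree in at least $0.8n$ positions of every part. Hence at most one key is matched.

Suppose that $j$ lies in exactly one selected set, and that this set belongs to an unmatched key $A$. In some part $s$, at least $(0.1-\eta')n\ge n/20$ groups $g$ have exactly one selected symbol, different from $A_{s,g}$. Condition on $g_s$ being such a group, and on any silent outcome of the other parts.

Among the sets $H_s$ that avoid the selected symbol, some contain $A_{s,g_s}$ and some do not. The two kinds give opposite values of $Z$, since only one selected feature is nonzero. Therefore

$$\Pr[Z\le0\mid j]\ge\frac1{20}\,p^{k-1}\,2^{-q}=\frac{p^k}{10}.$$

Such elements $j$ thus form at most a fraction $10\eta$ of $J$.

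It follows that a matched key exists, and that its selected sets cover at least a fraction $1-\eta'-10\eta$ of $J$. Discarding at most $\eta'n$ of them leaves at most $n$ sets. These cover at least a fraction $1-2\eta'-10\eta$, which exceeds $1-\beta$ by Eq. (C.1). This is a contradiction. ■

**Proof of Theorem 4.** Take $k$ from Lemma 3, a power of two $q\ge4(k+2)$, $R=2k+3$, and $\epsilon_0$ from Lemma 5. These depend only on $c$ and $\delta$. For large $L$, let $n$ be the least power of $q$ with $n\ge n_0(L)$, and put $m=(k+1)n+1$.

Given $M$ formulas with at most $L$ clauses each, assign to each formula a key $A$ from Lemma 3 and its family $\mathcal F_A$ from Lemma 4. Use Lemma 3(ii) for part (c), and Lemma 3(i) otherwise. The coupled dataset is built in time $\mathrm{poly}(M,L)$ and has the required coherence. By Lemmas 2 and 5, it has two properties:

- If some formula is satisfiable, there is an $R$-separating set of $m$ features.
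- Every $\mathcal S$ with $|\mathcal S|\le m$ and $\mathrm{err}(\mathcal S)<\epsilon_0$ contains a locked feature of a satisfiable formula.

For (a)–(c), suppose that a screening algorithm exists, and let $M$ be the least integer above its length bound. Its output omits all locked features of some formula, and we discard that formula. If the algorithm exceeds its time or length bound, then no formula is satisfiable, and we discard an arbitrary one. In either case, if one of the $M$ formulas was satisfiable, one of the remaining $M-1$ is satisfiable.

Now consider a 3-CNF formula with at most $L/4$ clauses. Maintain fewer than $M$ partial assignments, each represented by adding unit clauses to the formula. For each variable in turn, extend every assignment in both ways. Then discard assignments by the procedure above until fewer than $M$ remain. If the formula is satisfiable, a satisfying assignment survives to the end, where it can be checked. This decides satisfiability in time $\mathrm{poly}(M,L)$.

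In (a) and (c), $M$ is polynomial in $L$, so P = NP. In (b), the time is $\exp(O(m^{1-\delta}))=2^{o(L)}$. By the sparsification lemma, ETH excludes this running time for formulas with $O(L)$ clauses (Impagliazzo, Paturi, & Zane, 2001).

For (d), we use the complementary witness lemma of Dell and van Melkebeek (2014). It implies $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ if, for some polynomially bounded $M(L)$, any $M$ formulas of size $L$ can be mapped in polynomial time to $O(M\log M)$ bits that determine whether one of them is satisfiable. Choose $M$ larger than the length of the assumed encoding. Encoding our dataset gives such a map. ■

## Appendix D. Proof of Theorem 5

**Proof.** (a) A constant loss is trivial, and adding a nonnegative constant to the loss preserves shortlists. After rescaling $\lambda$, we may assume that $\psi(t)=t^2$. Center the response, let $V$ be its variance, and put $f_i=\langle\mathbf x_i,\mathbf y\rangle$ and $\theta=\mu m\le m^{1-c}$. For large $m$ we have $\theta\le1/2$.

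For $|\mathcal S|\le m$, the correlation matrix $\mathbf G_{\mathcal S}$ has its eigenvalues in $[1-\theta,1+\theta]$, and

$$\omega(\mathcal S)=V-\mathbf f_{\mathcal S}^\top(\mathbf G_{\mathcal S}+\lambda\mathbf I)^{-1}\mathbf f_{\mathcal S}\ge\frac{\lambda V}{\lambda+2}.$$

Since $\|\mathbf f_{\mathcal S}\|^2\le3V/2$, this value differs from $V-\|\mathbf f_{\mathcal S}\|^2/(1+\lambda)$ by at most $3\theta V$.

Let $\mathcal T$ consist of the $M$ features with the largest $|f_i|$. Every other feature has $f_i^2\le\Lambda_MV/M\le(1/M+\mu)V$. Hence

$$\omega(\mathcal S\cap\mathcal T)-\omega(\mathcal S)\le(7\theta+m/M)V.$$

As $\theta\to0$, the choice $M=\lceil2(\lambda+2)m/(\lambda\epsilon)\rceil$ suffices for large $m$.

(b) Take $q=2$ and more than $\exp(m^{1-\delta})$ keys from Lemma 3(i). Use the key features of Section 3.1 and a single locked feature for each key. For a rational $\eta\in(0,1)$ and reals $Y_1,Y_2$, to be chosen below, generate an example as follows.

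- With probability $\eta$, draw the $g_s$ and $H_s$ as before, together with independent uniform signs $\xi_1,\dots,\xi_k$. The key feature $(s,g,a)$ equals $\xi_sz_{(s,g,a)}$. The locked feature of $A$ equals $(-1)^{h_A}I$, where $I$ indicates that all $\xi_s$ equal $1$. The response is $Y_1$.
- Otherwise, one uniformly chosen key feature equals $1$, all other features vanish, and the response is $Y_2$.

Finally, multiply all features and the response by one uniform sign. All probabilities are rational, so this distribution is realized by a finite dataset.

All features have mean zero. The key features have variance $(\eta k+1-\eta)/(2kn)$, and the locked features have variance $\eta2^{-k}$. Key features of the same part are never both nonzero, and those of different parts carry independent signs. A key feature is uncorrelated with a locked feature, as one sees by averaging over $H_s$ in another part. Two locked features have correlation $\Gamma(A,A')$. So the coherence is at most $m^{-c}$.

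Let $\mathcal U_A$ consist of the $kn$ key features $(s,g,A_{s,g})$. Let $\mathcal S_A$ be $\mathcal U_A$ together with the locked feature of $A$, so that $|\mathcal S_A|\le m$. Put raw weight $v$ on $\mathcal U_A$, raw weight $u$ on the locked feature, and take $b=0$. The objective in Eq. (2) becomes

$$\begin{aligned}F(v,u)={}&\eta\,\mathbb E\,\psi\Big(Y_1-v\sum_s\xi_s\zeta_s-uI(-1)^{\sum_s\zeta_s}\Big)+\frac{1-\eta}2\big(\psi(Y_2-v)+\psi(Y_2)\big)\\&+\lambda\Big(\frac{\eta k+1-\eta}2\,v^2+\eta2^{-k}u^2\Big),\end{aligned}$$

where the $\zeta_s$ are independent uniform bits. This function depends on neither $n$ nor $A$.

The objective on $\mathcal U_A$ is convex. It is invariant under negating $b$, permuting the groups within a part, and permuting the parts. Averaging over these symmetries gives $\omega(\mathcal U_A)=\min_vF(v,0)$. Moreover,

$$\partial_uF(v,0)=-\eta\,4^{-k}\sum_{h=0}^k(-1)^h\binom kh\psi'(Y_1-hv). \tag{D.1}$$

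The function $\psi'$ is odd, continuous and not identically zero, so its range contains an interval $[-\kappa,\kappa]$ with $\kappa>0$. There are $v_0\in(0,\kappa/(4\lambda))$ and $Y_1$ for which the sum in Eq. (D.1) is nonzero at $v=v_0$. Otherwise, dividing by $v^k$ and letting $v\to0$ would show that the $k$th distributional derivative of $\psi'$ vanishes. Then $\psi'$ would be a Lipschitz polynomial, hence affine, contrary to our assumption.

With $v_0$ and $Y_1$ fixed, the equation $\partial_vF(v_0,0)=0$ prescribes a value for $\psi'(Y_2-v_0)$. This value tends to $2\lambda v_0<\kappa$ as $\eta\to0$. For a small positive rational $\eta$, we can therefore choose $Y_2$ to satisfy the equation. Convexity and Eq. (D.1) now give

$$\omega(\mathcal U_A)=F(v_0,0)>\min_uF(v_0,u)\ge\omega(\mathcal S_A).$$

The two middle quantities do not depend on $m$. Hence $\omega(\mathcal U_A)>(1+\epsilon)\,\omega(\mathcal S_A)$ for a constant $\epsilon>0$.

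Any $\mathcal T$ of length at most $\exp(m^{1-\delta})$ omits the locked feature of some key $A$. Then $\omega(\mathcal S_A\cap\mathcal T)\ge\omega(\mathcal U_A)$, so $\mathcal T$ is not an $(m,1+\epsilon)$-shortlist. ■

## References

Alon, N. (2003). Problems and results in extremal combinatorics I. *Discrete Mathematics*, *273*, 31–53.

Amaldi, E., & Kann, V. (1998). On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, *209*, 237–260.

Askari, A., d'Aspremont, A., & El Ghaoui, L. (2021). Approximation bounds for sparse programs. arXiv:2102.06742.

Atamtürk, A., & Gómez, A. (2020). Safe screening rules for $\ell_0$-regression. arXiv:2004.08773.

Axiotis, K., & Sviridenko, M. (2022). Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. arXiv:2204.08274.

Berman, P. (1978). Relationship between density and deterministic complexity of NP-complete languages. In *ICALP'78*.

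Bertsimas, D., & Digalakis, V. (2020). The backbone method for ultra-high dimensional sparse machine learning. arXiv:2006.06592.

Bodlaender, H. L., Downey, R. G., Fellows, M. R., & Hermelin, D. (2009). On problems without polynomial kernels. *Journal of Computer and System Sciences*, *75*, 423–434.

Das, A., & Kempe, D. (2011). Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML'11*.

Dell, H., & van Melkebeek, D. (2014). Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *Journal of the ACM*, *61*(4).

Dinur, I. (2007). The PCP theorem by gap amplification. *Journal of the ACM*, *54*(3).

Fan, J., & Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society B*, *70*, 849–911.

Fan, J., Samworth, R., & Wu, Y. (2009). Ultrahigh dimensional feature selection: Beyond the linear model. *Journal of Machine Learning Research*, *10*, 2013–2038.

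Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM*, *45*, 634–652.

Feldman, V. (2012). A complete characterization of statistical query learning with applications to evolvability. *Journal of Computer and System Sciences*, *78*, 1444–1459.

Foster, D., Karloff, H., & Thaler, J. (2015). Variable selection is hard. In *COLT'15*.

Gilbert, A. C., Muthukrishnan, S., & Strauss, M. J. (2003). Approximation of functions over redundant dictionaries using coherence. In *SODA'03*.

Guyon, I., & Elisseeff, A. (2003). An introduction to variable and feature selection. *Journal of Machine Learning Research*, *3*, 1157–1182.

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, *63*, 512–530.

Jin, J., Zhang, C.-H., & Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *Journal of Machine Learning Research*, *15*, 2723–2772.

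Kwon, S., Wang, J., & Shim, B. (2014). Multipath matching pursuit. *IEEE Transactions on Information Theory*, *60*, 2986–3001.

Lin, H., Mirrokni, V., & Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

Lokshtanov, D., Panolan, F., Ramanujan, M. S., & Saurabh, S. (2017). Lossy kernelization. In *STOC'17*.

Papadimitriou, C. H., & Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, *43*, 425–440.

Raghavan, P. (1988). Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *Journal of Computer and System Sciences*, *37*, 130–143.

Shalev-Shwartz, S., Srebro, N., & Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, *20*, 2807–2832.

Xie, W., & Deng, X. (2020). Scalable algorithms for the sparse ridge regression. arXiv:1806.03756.

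Yang, H., Xu, Z., Lyu, M. R., & King, I. (2015). Budget constrained non-monotonic feature selection. *Neural Networks*, *71*, 214–224.

Yi, S., & Li, Y. (2026). Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738.
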